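# Linear Speedup in Offline Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias correction lets a user train $N$ times faster with the help of $N$ collaborators whose losses are translated copies of the user's own. It requires the collaborators to compute after the user has arrived. We ask how much of this speedup survives if they must finish beforehand, as in pretraining. For smooth non-convex losses and any set of possible users, in any dimension, we show that the optimal speedup is of order $1+Np$. Here $p$ is the largest probability with which a martingale in the space of biases can approach each possible user, at a radius proportional to the target accuracy. A *speculative bias correction* method attains this speedup, and no randomized algorithm does better. We then prove, using the Monge–Ampère equation, that no bounded planar martingale covers more area than Brownian motion, up to a constant. Consequently, linear speedup survives for an interval of biases, while for a disc it is reduced by exactly one logarithmic factor.

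## 1 Introduction

In personalized collaborative learning, a user minimizes a loss $f_0$ with the help of stochastic gradients of related losses $f_1,\dots,f_N$. Chayti et al. (2021) formalized this problem and introduced **bias correction** (BC), which estimates the difference between the collaborators' gradients and the user's, and subtracts it. When the Hessians are close enough, BC gives a speedup linear in $N$ on non-convex problems. Its most favorable case is that of *translated copies*, where $f_k-f_0$ is linear and the bias is a constant vector $a$.

The order of events matters here. The user's data first determine $a$, and the collaborators then work on the corrected problem. Pretraining reverses this order. The collaborators spend their budget knowing only which users might come, and the user later receives their output and fine-tunes alone. *Do the collaborators need to wait for the user?*

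They could guess $a$, train, and guess again. Restarting costs one training run per guess. Warm starts are hard to analyze without convexity, because each change of guess can undo earlier descent. However, if the guesses form a **martingale**, these changes cost nothing on average, and a whole trajectory of guesses costs one training run. Our main result is that this idea is optimal for every set of possible users.

**Contributions.**

- We characterize the offline speedup by one geometric quantity, the *coverage*. The constants are independent of the dimension and of the set of users (Corollary 5.2).
- For the lower bound, we convert the optimal control problem for martingales into a smooth loss that is hard for all randomized algorithms (Theorem 5.1).
- We determine the coverage in the critical dimension two. The $\rho$-neighborhood of any martingale in the unit disc has expected area $O(1/\log(1/\rho))$ (Theorem 5.3).

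## 2 Related Work

**Personalization.** Chayti and Karimireddy (2024) extend bias correction to helpers that take many steps per step of the user. Even et al. (2022) prove sample optimality of gradient averaging, and Philippenko et al. (2025) choose its weights adaptively. Zhang and Azizan (2026) obtain speedups that adapt to heterogeneity in linear systems. In all these works the collaborators are active together with the user. Analyses of pretraining followed by fine-tuning typically rely on a statistical model, such as a shared representation (Chua et al., 2021) or ridge regression (Buna et al., 2026). We assume only smoothness and bound what any algorithm can do.

**Solution paths.** Preparing for an unknown user resembles solving a parametrized family of problems. Giesen et al. (2012) and Ndiaye et al. (2019) bound the number of grid points needed for one parameter. Dong et al. (2025) bound the total gradient cost under strong convexity. We know of no published characterization of this cost for non-convex families.

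**Lower bounds.** We build on the chain functions of Carmon et al. (2020) and the Bernoulli oracle of Arjevani et al. (2023). The duality between martingales and concave functions is classical (Aumann and Maschler, 1995). Our construction uses it to couple many chains, while letting a query advance only one of them.

**Planar martingales.** Simple random walk in the plane visits order $n/\log n$ sites in $n$ steps (Dvoretzky and Erdős, 1951). The logarithm comes from recurrence, but planar martingales can be transient (Georgiou et al., 2016), so a different argument is needed. The use of Monge–Ampère equations for occupation estimates goes back to Aleksandrov and Krylov (see Krylov, 1980). We also use the strict convexity estimate of Heinz (1959) and an averaged form of the logarithmic Green's function bound for the linearized equation (Tian and Wang, 2008; Le, 2016). We reprove both in the form we need. We are not aware of an earlier statement of Theorem 5.3.

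## 3 Setup and Assumptions

### 3.1 Offline Collaborative Stochastic Optimization

The collaborators share a loss $h:\mathbb R^d\to\mathbb R$. The user's loss is the translated copy
$$f_0(x)=h_a(x):=h(x)-\langle a,x\rangle .$$
The bias $a$ is unknown and belongs to a known nonempty set $\mathcal A\subset\mathbb R^r$. We identify $\mathbb R^r$ with the first $r$ coordinates of $\mathbb R^d$. In the terms of Chayti et al. (2021), the Hessian dissimilarity is $\delta=0$.

An **offline algorithm** is a randomized procedure with two phases.

1. The collaborators make $NT$ adaptive stochastic gradient queries to $h$ in total.
2. The user receives everything they computed, makes $T$ adaptive queries to $h_a$, and outputs $\hat x$.

The algorithm **succeeds** if $\mathbb P(\|\nabla h_a(\hat x)\|\le\varepsilon)\ge 2/3$ for every $d\ge r$, every instance satisfying the assumptions below, and every $a\in\mathcal A$.

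### 3.2 Assumptions

**Notation.** We write $\mathbb B(z,\rho)$ for a closed ball and $|\cdot|$ for volume. The letters $c,C$ denote positive universal constants that may change between lines. We fix a known compact convex set $\mathcal D$ with $\mathcal A\subset\mathcal D\subset\mathbb B(0,\zeta)\subset\mathbb R^r$.

*A1 (Smoothness).* $\nabla h$ is $L$-Lipschitz.

*A2 (Initial gap).* $h_a(0)-\inf h_a\le F$ for all $a\in\mathcal D$.

*A3 (Bounded variance).* Each query returns an unbiased gradient estimate, with fresh randomness and variance at most $\sigma^2$.

*A4 (Scales).* $\varepsilon^2\le\zeta^2\le c_0LF$, for a small universal constant $c_0\le 1$.

The gap in A2 is a convex function of $a$, so convexity of $\mathcal D$ is no restriction. A1 and A2 imply $\|\nabla h(0)-a\|^2\le2LF$ on $\mathcal D$. When $0\in\mathcal D$, the upper bound in A4 therefore costs only a constant factor.

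**Training alone.** Up to constants, the number of queries needed without collaborators is
$$T_{\rm alone}:=\frac{LF}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)$$
(Ghadimi and Lan, 2013; Arjevani et al., 2023). Let $T^\star$ be the least $T$ for which some offline algorithm succeeds. The **speedup** is $T_{\rm alone}/T^\star$.

**Coverage.** For $\rho>0$, define
$$p(\rho):=\sup_X\ \inf_{a\in\mathcal A}\ \mathbb P\Big(\min_i\|X_i-a\|\le\rho\Big).$$
The supremum is over martingales $X_0,\dots,X_k$ with values in $\mathcal D$, of any finite length and with any initial law. Taking $X_0$ uniform on a finite net of $\mathcal A$ shows that $p(\rho)>0$.

## 4 Speculative Bias Correction

Speculative bias correction (SBC) uses the BC update with all the weight on the collaborators. A martingale of guesses takes the place of the bias estimate.

**SBC Algorithm.** Set
$$\rho=\varepsilon/8,\qquad \theta=\varepsilon/20,\qquad b=1+\lceil8\sigma^2/\theta^2\rceil .$$
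Choose a martingale $X$ in $\mathcal D$ that comes within $\rho$ of each $a\in\mathcal A$ with probability at least $p(\rho)/2$.

> **Algorithm 1: Speculative bias correction**
>
> **Collaborators.** Average $b$ gradients at $0$ to obtain $\bar g$. Then perform $\lceil8/p(\rho)\rceil$ independent *runs*, halting if the budget is exhausted.
>
> Each run starts at $x=0$ and draws a path $X_0,\dots,X_k$. It calls Solve$(X_0)$. It then calls Solve$(X_i)$ whenever $X_i$ is farther than $\rho$ from the argument of the previous call.
>
> **Solve$(w)$.** For $n=1,2,4,\dots$, perform the following *stage*.
> 1. Starting from the current $x$, take $n$ SGD steps on $h_w$ with step size $1/L$ and batch size $b$.
> 2. Pick $y$ uniformly among the $n$ queried points. Estimate $\nabla h_w(y)$ with a fresh batch of size $nb$.
> 3. If the estimate has norm at most $\theta$, store $(w,y)$ and return, keeping the current $x$.
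>
> **User.** Average $b$ gradients at $0$ to obtain $\bar g_0$. Output the stored $y$ whose $w$ is nearest to $\hat a=\bar g-\bar g_0$.

**Theorem 4.1 (Convergence of SBC).** *Under A1–A4, Algorithm 1 succeeds whenever*
$$T\ge C\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\qquad\text{and}\qquad NT\ge C\,\frac{T_{\rm alone}}{p(\varepsilon/8)} .$$

**Significance of the terms.** The first condition lets the user estimate its bias. In the second, $T_{\rm alone}$ is the cost of one run, however many models that run stores. The factor $1/p$ is the number of runs.

## 5 Optimal Speedup

### 5.1 A Matching Lower Bound

SBC chooses its guesses without looking at the loss, shares nothing between runs, and does no fine-tuning. The next theorem shows that these restrictions are harmless in the worst case.

**Theorem 5.1 (Lower bound).** *Under A4, for any $\mathcal A$, $\mathcal D$ and $\sigma\ge0$, no offline algorithm succeeds if*
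$$T\le c\,T_{\rm alone}\qquad\text{and}\qquad NT\le c\,\frac{T_{\rm alone}}{p(8\varepsilon)} .$$
*This holds even if the user is told $a$ at the start of the second phase.*

**Corollary 5.2 (Speedup over training alone).** *Under A4, for $1\le N\le LF/\varepsilon^2$,*
$$c\,\big(1+N\,p(\varepsilon/8)\big)\ \le\ \frac{T_{\rm alone}}{T^\star}\ \le\ C\,\big(1+N\,p(8\varepsilon)\big).$$

**Discussion.**

- **The price of not waiting.** Collaborators who can wait for $\hat a$ need a single run, which gives a speedup of order $N$ for every $\mathcal A$. An offline collaborator is thus worth a fraction $p$ of one who waits.
- **Idea of the proof.** We give each of finitely many users a chain of hidden coordinates. We weight each chain by the probability that an optimally controlled martingale visits its user. A martingale starting near a user visits that user surely, so the user's own chain has full weight. The initial gap, however, counts only the chains that one martingale can visit. The total length of the chains can therefore be $1/p$ times what the gap would allow for a single chain.

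### 5.2 The Critical Dimension

Orthogonality of increments limits a martingale in the unit ball to $O(\rho^{-2})$ cells of size $\rho$, in expectation. In the plane, that is the number of all cells. This argument therefore cannot tell whether a planar martingale that steers away from its past could give a linear speedup. We show that it cannot.

**Theorem 5.3 (Area covered by a planar martingale).** *For every martingale $X_0,\dots,X_k$ in the unit disc of $\mathbb R^2$ and every $0<\rho\le1/2$,*
$$\mathbb E\,\Big|\bigcup_{i}\mathbb B(X_i,\rho)\Big|\ \le\ \frac{C}{\log(1/\rho)} .$$

The martingale may jump, be degenerate, and depend on its whole past. In particular, a $\mathbb Z^2$-valued martingale confined to a disc of radius $R\ge2$ visits $O(R^2/\log R)$ distinct sites in expectation.

## 6 Examples

**Dependence on the dimension.**

**Corollary 6.1.** *Let $\mathcal D=\mathbb B(0,\zeta)$, $\mathcal A=\mathbb B(0,\zeta/4)$ and $\varepsilon\le\zeta/16$. Under the conditions of Corollary 5.2, the optimal speedup is, up to constants depending on $r$,*
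$$N\quad(r=1),\qquad 1+\frac{N}{\log(\zeta/\varepsilon)}\quad(r=2),\qquad 1+N\Big(\frac\varepsilon\zeta\Big)^{r-2}\quad(r\ge3).$$

**Dependence on the admissible biases.** The speedup is not determined by the dimension or covering numbers of $\mathcal A$, or even by $\mathcal A$ itself.

**Corollary 6.2.** *Let $\mathcal A\subset\mathbb R^2$ be the circle of radius $\zeta/2$ around $0$, and let $\varepsilon\le\zeta/32$. Under the conditions of Corollary 5.2, the optimal speedup has order $N$ if $\mathcal D=\mathbb B(0,\zeta)$, and order $1+N\sqrt{\varepsilon/\zeta}$ if $\mathcal D=\mathbb B(0,\zeta/2)$.*

A gap bound for biases that no user has can thus restore linear speedup.

## 7 Limitations and Extensions

**Two radii.** The bounds in Corollary 5.2 evaluate the coverage at radii that differ by a factor of $64$. As with covering numbers, this can matter in high dimension.

**Other user models.** We require a guarantee for every $a\in\mathcal A$. A guarantee for most users under a prior may be cheaper. Our lower bound applies to any class with $\delta>0$ that contains the translated copies, but our upper bound uses $\delta=0$.

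**Other costs.** We count gradient queries. We do not count storage, parallel rounds, or the work of finding a good martingale. In Section 6 the martingales are explicit.

## 8 Conclusion

For translated copies, the value of collaborators who finish before the user arrives is determined by a hitting problem for martingales. Bias correction with martingale guesses attains this value. For a ball of biases, linear speedup holds in dimension one and already fails in dimension two, by a logarithm that no algorithm can remove.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Aumann, Maschler (1995). *Repeated Games with Incomplete Information.* MIT Press.
- Buna, Liu, Rebeschini (2026). Compute-optimal pretrain–fine-tune in ridge gradient descent. arXiv:2609.16262.
- Caffarelli, Nirenberg, Spruck (1984). The Dirichlet problem for nonlinear second-order elliptic equations I. *Comm. Pure Appl. Math.*
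- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chayti, Karimireddy (2024). Optimization with access to auxiliary information. *TMLR.*
- Chayti, Karimireddy, Stich, Flammarion, Jaggi (2021). Linear speedup in personalized collaborative learning. arXiv:2111.05968.
- Chua, Lei, Lee (2021). How fine-tuning allows for effective meta-learning. *NeurIPS.*
- Dong, Grigas, Gupta (2025). Beyond discretization: learning the optimal solution path. *AISTATS.*
- Dvoretzky, Erdős (1951). Some problems on random walk in space. *Second Berkeley Symposium.*
- Even, Massoulié, Scaman (2022). On sample optimality in personalized collaborative and federated learning. *NeurIPS.*
- Georgiou, Menshikov, Mijatović, Wade (2016). Anomalous recurrence properties of many-dimensional zero-drift random walks. *Adv. Appl. Probab.*
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
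- Giesen, Mueller, Laue, Swiercy (2012). Approximating concavely parameterized optimization problems. *NeurIPS.*
- Heinz (1959). Über die Differentialungleichung $0<\alpha\le rt-s^2\le\beta<\infty$. *Math. Z.*
- Krylov (1980). *Controlled Diffusion Processes.* Springer.
- Le (2016). Remarks on the Green's function of the linearized Monge–Ampère operator. *Manuscripta Math.*
- Ndiaye, Le, Fercoq, Salmon, Takeuchi (2019). Safe grid search with optimal complexity. *ICML.*
- Philippenko, Le Bars, Scaman, Massoulié (2025). Adaptive collaboration for online personalized distributed learning with heterogeneous clients. arXiv:2507.06844.
- Tian, Wang (2008). A class of Sobolev type inequalities. *Methods Appl. Anal.*
- Zhang, Azizan (2026). Personalized collaborative learning with affinity-based variance reduction. *ICLR.*

## Appendix A: Missing Proofs

### A.1 Counting separated points

**Lemma A.1.** *Let $X_0,\dots,X_k$ be a martingale in $\mathbb B(0,\zeta)$. Suppose $M$ times are selected by successive stopping rules, and consecutive selected positions are at least $\rho$ apart. Then $\mathbb EM\le1+\zeta^2/\rho^2$.*

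*Proof.* Let $\tau_j$ be the $j$-th selected time, or $k$ if there is none. By optional stopping and orthogonality of increments,
$$\rho^2\,\mathbb E(M-1)\le\sum_j\mathbb E\|X_{\tau_{j+1}}-X_{\tau_j}\|^2\le\mathbb E\|X_k\|^2\le\zeta^2.\qquad\square$$

### A.2 Proof of Theorem 4.1

We first ignore the budget. A batch of size $b$ has variance at most $\theta^2/8$.

**One stage.** Condition on the past at the start of a stage of length $n$. Let $G=\mathbb E\|\nabla h_w(y)\|^2$. By A1, the expected decrease of $h_w$ during the stage is at least $\frac n{2L}(G-\theta^2/8)$. By Markov's inequality, the test fails with probability at most $(G+\theta^2/8)/\theta^2$. Hence
$$2L\,\mathbb E[\text{decrease}]\ \ge\ n\theta^2\big(\mathbb P(\text{fail})-\tfrac14\big).\tag{1}$$

**One run.** Track $h_{X_i}(x)$, where $i$ and $x$ are the current index and iterate. This quantity starts at $h(0)$ and stays above $h(0)-F$ by A2. When $i$ increases, it changes by $-\langle X_{i+1}-X_i,x\rangle$, which has conditional mean zero. The expected total decrease over all stages is therefore at most $F$.

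Stop the run after a fixed number of stages, so that all quantities are integrable. Let $W$ be the total length of the stages, $W_f$ that of the failed stages, and $M$ the number of calls. Doubling gives $W\le2W_f+M$. Summing (1),
$$2LF\ \ge\ \theta^2\big(\mathbb EW_f-\tfrac14\mathbb EW\big)\ \ge\ \theta^2\big(\tfrac14\mathbb EW-\tfrac12\mathbb EM\big).$$
Lemma A.1 and A4 now give $\mathbb EW\le CLF/\varepsilon^2$. Monotone convergence removes the stopping.

A run uses $2bW$ queries, so the first phase uses at most $CT_{\rm alone}/p(\rho)$ queries in expectation. If the constant in the theorem is large enough, the budget is exceeded with probability at most $1/20$.

**Accuracy.** Except with probability $e^{-4}$, some path comes within $\rho$ of $a$. Some stored $w$ is then within $2\rho=\varepsilon/4$ of $a$. Also $\mathbb E\|\hat a-a\|^2\le\theta^2/4$, so $\|\hat a-a\|\le\varepsilon/8$ except with probability $1/25$. On these events, the selected $w$ satisfies $\|w-a\|\le\varepsilon/2$.

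The selected call depends only on the paths and on $\hat a$. These are independent of the randomness used inside Solve, so we may condition on them. By Chebyshev's inequality, the selected call accepts a point with $\|\nabla h_w(y)\|>5\theta=\varepsilon/4$ with probability at most
$$\sum_{n=1,2,4,\dots}\frac{\theta^2/(8n)}{(4\theta)^2}=\frac1{64}.$$
Otherwise $\|\nabla h_a(y)\|\le\varepsilon/4+\varepsilon/2$. The four failure probabilities sum to less than $1/3$. $\square$

### A.3 Proof of Theorem 5.1

Divide biases and noise by $\varepsilon$, so that $\varepsilon=1$ and $\zeta\ge1$. For an integer $n\ge\zeta^2$, we construct a loss with universal smoothness constant and gap $O(n)$. We rescale it at the end.

#### Step 1: A chain

Fix smooth nonnegative functions on $\mathbb R$ with compactly supported derivatives, as follows.

- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.
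- $\beta$ is nonincreasing, vanishes on $[1,\infty)$, and has $\beta'=-3$ on $[-2,\frac12]$. Put $\bar\beta=\sup\beta$.
- $\gamma$ is nondecreasing, vanishes on $(-\infty,\frac14]$, and has $\gamma'\ge3+\bar\beta\psi'$ on $[\frac12,1]$.
- $\Gamma$ has $-1\le\Gamma'\le0$, with $\Gamma'=-1$ on $[0,\bar\beta]$, and vanishes on $[\bar\beta+1,\infty)$.
- $\omega_0$ is nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

A *chain of length $m$* is a list of distinct *labels* $\lambda_1,\dots,\lambda_m\in\{1,\dots,D\}$. For $y\in\mathbb R^D$, write $z_i=y_{\lambda_i}$, with $z_0=1$ and $z_{m+1}=0$. Define
$$S=\sum_{i=1}^m\Big[\gamma(z_i)+\psi(z_{i+1})\big(\bar\beta-\beta(z_i)\big)\Big],\qquad \Delta=\sum_{i=1}^m\psi(z_{i-1})\beta(z_i).$$
Let $s=C_0\sqrt m$ for a large universal $C_0$, and let $\omega(y)=\omega_0(\|y\|/s)$. Put
$$P=\omega S,\qquad R=\omega\,\Gamma(\Delta),\qquad Q=\omega\,\psi(z_m).$$
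The function $P$ rewards progress without revealing new labels. The function $R$ reveals the next label but is bounded. The function $Q$ detects completion.

**Lemma A.2.**

1. *We have $0\le P\le Cm$ and $\|\nabla P\|\le C\sqrt m$. The functions $R,Q$ are nonnegative, and they and their gradients are bounded by $C$. All three Hessians have norm at most $C$.*
2. *Let $0\le t\le\sup\Gamma$. If $\|y-\nabla(P+R+tQ)(y)\|\le1$, then $\|y\|<s$ and $z_1,\dots,z_m>1$. In particular, $Q(y)=1$.*
3. *If $\|y\|\ge2s$, the three functions and their gradients vanish. If $z_i\le\frac14$ for all $i>k$, then $P,\nabla P$ at $y$ can be computed from the first $k$ labels, and $R,\nabla R$ from the first $\min(k+1,m)$. If also $k<m$, then $Q$ and $\nabla Q$ vanish at $y$.*

*Proof.* (1) We have $S\le Cm$ and $\|\nabla S\|\le C\sqrt m$. In the coordinates $z$, the Hessians of $S$ and $\Delta$ are tridiagonal with bounded entries. Since $\Delta\ge0$ has a bounded Hessian, $\|\nabla\Delta\|^2\le C\Delta$. Thus $\nabla\Delta$ is bounded wherever $\Gamma'(\Delta)$ or $\Gamma''(\Delta)$ is nonzero, and $\Gamma(\Delta)$ has bounded first and second derivatives. The claims follow from the product rule, with $\|\nabla\omega\|\le C/\sqrt m$ and $\|\nabla^2\omega\|\le C/m$.

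(2) Let $G=S+\Gamma(\Delta)+t\psi(z_m)$. Then $G\ge0$ and $\|\nabla G\|\le C\sqrt m$, with $C$ independent of $C_0$. If $\|y\|\ge s$, the radial component of $y-\nabla(\omega G)$ is at least $s-\|\nabla G\|>1$, because $\omega_0'\le0$. Hence $\|y\|<s$, and $\omega=1$ near $y$.

After dropping nonpositive terms, coordinate $\lambda_i$ of $y-\nabla G$ is at most
$$z_i-\gamma'(z_i)+\bar\beta\psi'(z_i)+\beta'(z_i)\big[\psi(z_{i+1})+|\Gamma'(\Delta)|\,\psi(z_{i-1})\big].\tag{2}$$
By hypothesis, (2) is at least $-1$. It is at most $-2$ if $z_i<-2$ or $z_i\in[\frac12,1]$. So each $z_i$ is either *on*, meaning $z_i>1$, or *off*, meaning $-2\le z_i<\frac12$.

If $z_i$ is off and $z_{i+1}$ is on, then (2) is at most $\frac12-3$. The coordinates that are on therefore form a prefix $1,\dots,k$. If $k<m$, then $\Delta=\beta(z_{k+1})\le\bar\beta$, so $|\Gamma'(\Delta)|=1$. Then (2) at $i=k+1$ is again at most $\frac12-3$. Hence $k=m$.

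(3) Each term involving a later label contains a factor $\gamma(z_i)$ or $\psi(z_i)$ with $i>k$. That factor vanishes together with its derivative. The first claim follows from the cutoff. $\square$

#### Step 2: Choosing the lengths

Let $a_1,\dots,a_K$ be a maximal $6$-separated subset of $\mathcal A$. Let $U_j$ be the open ball of radius $2$ around $a_j$. These balls are disjoint.

Let $\mathcal P\subset\mathcal D\times[0,1]^K$ be the closure of the set of pairs $(\mathbb EX_0,q)$, where $X$ is a martingale in $\mathcal D$ and
$$0\le q_j\le\mathbb P(X\text{ visits }U_j)\quad\text{for all }j.$$
A mixture of martingales is a martingale, so $\mathcal P$ is compact and convex. It contains $\mathcal D\times\{0\}$. We can also prepend to any martingale its mean. Since $U_j$ is open, this gives
$$(w,q)\in\mathcal P,\ w\in U_j\ \Longrightarrow\ \text{the pair stays in }\mathcal P\text{ when }q_j\text{ is raised to }1.\tag{3}$$

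Write $p=p(8)$. Every point of $\mathcal A$ is within $6$ of some $a_j$, so $\min_jq_j\le p$ on $\mathcal P$. By the minimax theorem, there is a probability vector $\pi$ with $\langle\pi,q\rangle\le p$ on $\mathcal P$. Set $m_j=\lfloor n\pi_j/p\rfloor+1$.

Lemma A.1, applied to the first visits to the balls, gives $\sum_jq_j\le1+\zeta^2/4$ on $\mathcal P$. Therefore
$$\sum_jm_j\ge\frac np,\qquad\text{while}\qquad\sum_jq_jm_j\le3n\quad\text{on }\mathcal P.\tag{4}$$

#### Step 3: The loss

Write $x=(u,y)$, with $u\in\mathbb R^r$ and $y=(y_1,\dots,y_K,y_\star)\in(\mathbb R^D)^{K+1}$. Block $j$ carries a chain of length $m_j$, and block $\star$ a chain of length $n$. Draw the label lists independently and uniformly. Independently, draw an index $J$ with $\mathbb P(J=j)$ proportional to $m_j$. The user's bias is $a_J$.

Let the functions $\chi_j:\mathbb R^r\to[0,1]$ be translates of one smooth radial bump, with $\chi_j=1$ on $\mathbb B(a_j,1)$ and $\chi_j=0$ outside $U_j$. Their first two derivatives are bounded independently of $r$. For $v=(w,q)$, define
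$$\mathcal L(x;v)=\langle w,u\rangle-\frac\kappa2\|w\|^2+\sum_{j=1}^K\Big[q_j\big(\kappa m_j-P_j(y_j)\big)-\frac{m_j}2q_j^2-\chi_j(w)R_j(y_j)\Big],$$
$$h(x)=\max_{v\in\mathcal P}\mathcal L(x;v)+\frac12\|y\|^2-P_\star(y_\star)-Q_J(y_J)R_\star(y_\star).$$

**Smoothness.** Measure $v$ in the norm $\|v\|_m^2=\|w\|^2+\sum_jm_jq_j^2$. At most one bump is active at any $w$. For a large universal $\kappa$, the function $\mathcal L$ is therefore $1$-strongly concave in $v$ and strictly increasing in each $q_j\in[0,1]$. Both properties persist if any of the terms $\chi_jR_j$ are deleted.

The joint Hessian of $\mathcal L$ in $(x,v)$ is bounded by $C$ in these norms. Indeed, its $(y,y)$ and $(y,q)$ parts are block diagonal, and $\|\nabla P_j\|\le C\sqrt{m_j}$. The unique maximizer $v(x)$ is thus $C$-Lipschitz. By Danskin's theorem, the gradient of the maximum is $\nabla_x\mathcal L(x;v(x))$. Hence $h$ is $\ell$-smooth for a universal $\ell$.

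**Gap.** By (4), $h(0)\le3\kappa n$. For $a\in\mathcal D$, choosing $v=(a,0)$ gives $h_a\ge-\kappa\zeta^2/2-Cn$. The gap is therefore at most $C_1n$, for a universal $C_1$.

**Stationary points.** Suppose $\|\nabla h_{a_J}(x)\|\le1$, and write $v(x)=(w,q)$. The gradient in $u$ is $w-a_J$, so $\chi_J(w)=1$. By (3) and strict monotonicity, $q_J=1$. The gradient in $y_J$ is then
$$y_J-\nabla P_J-\nabla R_J-R_\star(y_\star)\nabla Q_J .$$
Lemma A.2(2) gives $Q_J(y_J)=1$. The gradient in $y_\star$ is consequently $y_\star-\nabla P_\star-\nabla R_\star$. A second application of the lemma shows that
$$\|y_\star\|<s_\star,\quad\text{and all }n\text{ labeled coordinates of }y_\star\text{ exceed }1.\tag{5}$$

#### Step 4: The oracle

Let $\tilde h$ be obtained from $h$ by replacing $R_1,\dots,R_K,R_\star$ with zero. It does not depend on $J$. Let $\tilde v=(\tilde w,\tilde q)$ be the corresponding maximizer.

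The terms deleted from $\mathcal L$ have bounded gradient in $v$, so strong concavity gives $\|v(x)-\tilde v\|_m\le C$. All deleted terms together also have bounded gradient in $x$. It follows that $\|\nabla h-\nabla\tilde h\|\le C_2$ for a universal $C_2\ge1$.

The collaborators' oracle is
$$g(x)=\nabla\tilde h(x)+\frac\xi\nu\big(\nabla h(x)-\nabla\tilde h(x)\big),\qquad\xi\sim\text{Bernoulli}(\nu),\qquad\frac1\nu=1+\frac{\sigma^2}{C_2^2}.$$
The user's oracle is $g-a_J$. Both satisfy A3.

**At most one $R_j$ matters, and $\tilde w$ identifies it.** Outside $U_j$, both $\chi_j$ and $\nabla\chi_j$ vanish. At such points, the term $\chi_jR_j$ does not affect the first-order optimality condition over $\mathcal P$. So if $\tilde w$ lies in no ball, then $v(x)=\tilde v$.

Suppose instead that $\tilde w\in U_j$. Let $v'=(w',q')$ be the maximizer when $\chi_jR_j$ is the only such term kept. If $w'\notin U_j$, then $v'$ satisfies the optimality condition for $\tilde v$, which contradicts uniqueness. Thus $w'\in U_j$. It follows that $v'$ satisfies the optimality condition for the full problem, so $v(x)=v'$. Among $R_1,\dots,R_K$, computing $\nabla h(x)$ therefore requires only $R_j$ and its gradient.

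#### Step 5: Counting revealed labels

We simulate the oracle while revealing the labels of each chain in order. Call a point *lucky* if, in some block with $\|y_j\|<2s_j$, a coordinate with an unrevealed label exceeds $\frac14$. By Lemma A.2(3) and Step 4, a query that is not lucky can be answered as follows.

- Compute $\nabla\tilde h$ and $\tilde w$ from the revealed labels. If $\xi=0$, this is enough.
- If $\xi=1$, reveal the next label of the chain $j$ with $\tilde w\in U_j$, if there is one. If chain $J$ was already fully revealed, also reveal the next label of chain $\star$, if there is one. Then compute $\nabla h$.

The simulator follows this recipe on all queries, dropping the terms that would vanish at a point that is not lucky. It agrees with the true oracle until the first lucky query.

In the simulation, condition on $J$, the algorithm's randomness, the coins $\xi$, and the labels revealed so far. Each unrevealed label is then uniform over the unused coordinates of its block. A vector of norm below $2s_j$ has at most $64s_j^2$ coordinates above $\frac14$. For $D$ large enough, a union bound shows that with probability at least $9/10$, neither a query nor the output is lucky.

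Until chain $J$ is fully revealed, the simulated first phase coincides with the simulation in which $Q_JR_\star$ is deleted. That simulation is independent of $J$ and reveals at most $\nu NT$ labels in expectation. Since $J$ is drawn in proportion to $m_j$, the first phase completes chain $J$ with probability at most
$$\frac{\nu NT}{\sum_jm_j}\le\frac{\nu NTp}{n}.$$

If it does not, no label of chain $\star$ has been revealed when the user starts. By (5), a successful output that is not lucky then requires $\xi=1$ on at least $n$ of the user's queries. This has probability at most $\nu T/n$, whether or not the user knows $J$. Altogether,
$$\mathbb P\big(\|\nabla h_{a_J}(\hat x)\|\le1\big)\le\frac1{10}+\frac{\nu NTp}n+\frac{\nu T}n .$$
This is below $2/3$ when $T$ and $NTp$ are both at most $n/(4\nu)$. The algorithm then fails for some fixed choice of the labels and of $J$.

**Rescaling.** In the original units, use the loss $\frac{\ell\varepsilon^2}{L}\,h\big(\frac{Lx}{\ell\varepsilon}\big)$ and take $n=\lfloor LF/(C_1\ell\varepsilon^2)\rfloor$. Gradients are multiplied by $\varepsilon$, and A1–A3 hold. If $c_0$ is small enough, A4 gives $n\ge\zeta^2/\varepsilon^2$. Finally, $n/\nu\ge cT_{\rm alone}$. $\square$

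**Proof of Corollary 5.2.** Training alone gives $T^\star\le CT_{\rm alone}$. When $N\le LF/\varepsilon^2$, the second condition of Theorem 4.1 implies the first, so also $T^\star\le CT_{\rm alone}/(Np(\varepsilon/8))$. Theorem 5.1 gives $T^\star\ge cT_{\rm alone}\min\{1,1/(Np(8\varepsilon))\}$. $\square$

### A.4 Proof of Theorem 5.3

We construct a bounded concave potential that drops by order $\rho^2\log(1/\rho)$ whenever the martingale reaches a new place. It suffices to treat $\rho$ below a universal constant.

#### Step 1: The potential

Let $\Omega$ be the open disc of radius $4$ around $0$. We use two standard facts.

- **Existence** (Caffarelli et al., 1984). For every smooth positive $\mu$ on $\bar\Omega$, there is a unique convex $\Psi_\mu\in C^\infty(\bar\Omega)$ with $\det\nabla^2\Psi_\mu=\mu$ in $\Omega$ and $\Psi_\mu=0$ on $\partial\Omega$.
- **Comparison.** If smooth convex functions satisfy $\det\nabla^2f\ge\det\nabla^2g$ in a bounded domain and $f\le g$ on its boundary, then $f\le g$ inside.

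We always have $1\le\mu\le2$. Comparison with $(\|z\|^2-16)/\sqrt2$ gives $-12\le\Psi_\mu\le0$. By convexity, $\|\nabla\Psi_\mu\|\le12$ on $\mathbb B(0,3)$.

Fix a smooth $\phi:\mathbb R^2\to[0,1]$, supported in $\mathbb B(0,\rho)$ and equal to $1$ on $\mathbb B(0,\rho/2)$. Put $\phi_x=\phi(\cdot-x)$ and $I=\int\phi\ge\pi\rho^2/4$. On the unit disc, define
$$V_\mu(x)=-\frac1I\int\Psi_\mu\,\phi_x .$$
This function is concave and takes values in $[0,12]$.

#### Step 2: Sublevel sets

**Lemma A.3.** *Let $\|x\|\le1$, and let $v\ge0$ be $\Psi_\mu$ minus its tangent plane at $x$. There is a universal $t_1>0$ such that $v\ge t_1$ outside $\mathbb B(x,1)$. Moreover, $|\{v<t\}|\le8\pi t$ for $0<t\le t_1$.*

*Proof.* We have $\|\nabla v\|\le24$ on $\mathbb B(0,3)$. Take a point at distance $1$ from $x$, and let $t$ be the value of $v$ there. Choose orthonormal coordinates in which $x=(0,0)$ and this point is $(1,0)$. On $[0,1]^2$, convexity and the gradient bound give $0\le v(z)\le t+24z_2$. Convexity in $z_1$ then gives
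$$\int_{1/4}^{3/4}v_{11}\,dz_1\le8(t+24z_2).$$
Since $v_{11}v_{22}\ge\det\nabla^2v\ge1$, the Cauchy–Schwarz inequality yields
$$\int_{1/4}^{3/4}v_{22}\,dz_1\ge\frac1{32(t+24z_2)} .$$
Integrate over $z_2\in[0,1]$. The integral of the left side is at most $24$ by the gradient bound. Hence $\log(1+24/t)\le24\cdot768$, which bounds $t$ below by a universal $t_1$. Convexity extends this bound to points beyond distance $1$.

By John's theorem, the convex set $\{v<t\}$ contains an open ellipse $E$ with at least a quarter of its area. Consider the convex quadratic that has Hessian determinant $1$ and equals $t$ on $\partial E$. Its minimum is $t-|E|/(2\pi)$. By comparison, it lies above $v\ge0$ in $E$. Hence $|E|\le2\pi t$. $\square$

#### Step 3: Removing one bump

Put $t_0=24\rho<t_1$ and $\Lambda=\log(t_1/t_0)$.

**Lemma A.4.** *If $\|x\|\le1$ and both $\mu$ and $\mu-\phi_x$ take values in $[1,2]$, then*
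$$V_\mu(x)-V_{\mu-\phi_x}(x)\ \ge\ \frac{I\Lambda}{32\pi}.$$

*Proof.* For $\lambda\in[0,1]$, let $\Psi^\lambda=\Psi_{\mu-\lambda\phi_x}$, and let $A$ be the cofactor matrix of $\nabla^2\Psi^\lambda$. This matrix is smooth and positive definite on $\bar\Omega$, and its rows are divergence-free. The derivative of $\Psi\mapsto\det\nabla^2\Psi$ at $\Psi^\lambda$ is therefore $w\mapsto\operatorname{div}(A\nabla w)$.

By Schauder theory, this operator is an isomorphism from the $C^{2,1/2}(\bar\Omega)$ functions vanishing on $\partial\Omega$ onto $C^{0,1/2}(\bar\Omega)$. The implicit function theorem and uniqueness show that $\lambda\mapsto\Psi^\lambda$ is continuously differentiable. Its derivative $w$ solves
$$-\operatorname{div}(A\nabla w)=\phi_x\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega .$$
Write $\mathcal E(f,g)=\int\langle A\nabla f,\nabla g\rangle$. Then $\mathcal E(w,w)=\int w\phi_x$.

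Let $v$ be $\Psi^\lambda$ minus its tangent plane at $x$, and define
$$\varphi=\int_{t_0}^{t_1}\mathbf 1\{v<t\}\,\frac{dt}t,\qquad\Xi=\int_{t_0}^{t_1}\mathbf 1\{v<t\}\,\frac{dt}{t^2}.$$
Both functions are Lipschitz, and they are supported in $\mathbb B(x,1)$ by Lemma A.3. On $\{t_0<v<t_1\}$ their gradients are $-\nabla v/v$ and $-\nabla v/v^2$. Almost everywhere else, the gradients vanish. Since $\operatorname{div}(A\nabla v)=2\det\nabla^2v\le4$, we obtain
$$\mathcal E(\varphi,\varphi)=-\mathcal E(v,\Xi)\le4\int\Xi=4\int_{t_0}^{t_1}\frac{|\{v<t\}|}{t^2}\,dt\le32\pi\Lambda .$$

On the support of $\phi_x$ we have $v\le t_0$, so $\varphi=\Lambda$ there. By the Cauchy–Schwarz inequality,
$$(I\Lambda)^2=\Big(\int\varphi\,\phi_x\Big)^2=\mathcal E(w,\varphi)^2\le32\pi\Lambda\int w\phi_x .$$
Thus $\frac1I\int w\phi_x\ge I\Lambda/(32\pi)$. Integrating over $\lambda\in[0,1]$ proves the claim. $\square$

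#### Step 4: A supermartingale

Mark $X_i$ if it is farther than $2\rho$ from all previously marked points. Let $M_i$ be the number of marks up to time $i$, and put
$$\mu_i=2-\sum_{x\text{ marked by time }i}\phi_x .$$
The bumps have disjoint supports, so $1\le\mu_i\le2$. Define
$$Y_i=V_{\mu_i}(X_i)+\frac{I\Lambda}{32\pi}\,M_i .$$
By concavity, $\mathbb E[V_{\mu_i}(X_{i+1})\mid X_0,\dots,X_i]\le V_{\mu_i}(X_i)$. If $X_{i+1}$ is marked, Lemma A.4 shows that replacing $\mu_i$ by $\mu_{i+1}$ lowers the first term of $Y_{i+1}$ by at least the increase in the second. Hence $Y$ is a supermartingale. The same lemma gives $Y_0\le12$.

Since $V\ge0$, we conclude that $\mathbb EM_k\le C/(\rho^2\Lambda)$. The balls of radius $3\rho$ around the marked points cover $\bigcup_i\mathbb B(X_i,\rho)$. This union therefore has expected area at most $C/\Lambda$. Finally, $\Lambda\ge\frac12\log(1/\rho)$ for small $\rho$. $\square$

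### A.5 Proofs of the examples

By Corollary 5.2, it suffices to determine the order of $p(\rho)$.

**Proof of Corollary 6.1.** Let $\rho\le\zeta/2$. For the lower bound on $p$, run Brownian motion from $0$ until it reaches $\partial\mathcal D$. Let $G(t)$ be $-t$, $-\log t$ or $t^{2-r}$, for $r=1$, $r=2$ or $r\ge3$ respectively. For $a\in\mathcal A$, the function $G(\|\cdot-a\|)$ is harmonic away from $a$, and $\mathbb B(a,3\zeta/4)\subset\mathcal D$. By optional stopping, the motion hits $\mathbb B(a,\rho/2)$ with probability at least
$$\frac{G(\zeta/4)-G(3\zeta/4)}{G(\rho/2)-G(3\zeta/4)} .$$
This has order $1$, $1/\log(\zeta/\rho)$ or $(\rho/\zeta)^{r-2}$ in the three cases. Sample the stopped motion each time it has moved by $\rho/2$, and at its exit. Keeping sufficiently many samples gives a finite martingale with the required coverage.

For the upper bound, averaging over $a\in\mathcal A$ gives
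$$p(\rho)\le\frac1{|\mathcal A|}\,\sup_X\mathbb E\,\Big|\bigcup_i\mathbb B(X_i,\rho)\Big| .$$
For $r=2$, apply Theorem 5.3 to $X/\zeta$. For $r\ge3$, mark points as in Step 4 above. Lemma A.1 gives $p(\rho)\le(1+\zeta^2/(4\rho^2))(12\rho/\zeta)^r$. For $r=1$, use $p\le1$. $\square$

**Proof of Corollary 6.2.** Let $\rho\le\zeta/4$.

*The larger disc.* Inscribe in $\mathcal A$ a regular polygon with side $\eta\le\rho$, and start at a vertex. At each step, move to the next vertex with probability $1/(1+2\eta/\zeta)$. Otherwise, move by $\zeta/2$ in the opposite direction and stop. This is a martingale in $\mathbb B(0,\zeta)$. The perimeter is at most $\pi\zeta$, so the tour is completed with probability at least $e^{-2\pi}$. Hence $p(\rho)\ge e^{-2\pi}$.

*The smaller disc, upper bound.* Let $\tau$ be the first time a martingale in $\mathbb B(0,\zeta/2)$ comes within $\rho$ of $\mathcal A$. Given the past at that time,
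$$\mathbb E\|X_k-X_\tau\|^2\le(\zeta/2)^2-(\zeta/2-\rho)^2\le\zeta\rho .$$
By Doob's inequality, the expected largest displacement after $\tau$ is at most $2\sqrt{\zeta\rho}$. The part of $\mathcal A$ within $\rho$ of the path thus has expected length $O(\sqrt{\zeta\rho})$. Hence $p(\rho)\le C\sqrt{\rho/\zeta}$.

*The smaller disc, lower bound.* Choose a uniformly rotated chord whose midpoint is at distance $\rho/2$ from the circle. From the midpoint, run a simple random walk on a grid of mesh at most $\rho/2$ along the chord, absorbed at its ends. After sufficiently many steps, each grid point has been visited with probability at least $1/3$. Every point of the arc cut off by the chord is within $\rho$ of a grid point. This arc is a fraction of order $\sqrt{\rho/\zeta}$ of the circle, so $p(\rho)\ge c\sqrt{\rho/\zeta}$. $\square$
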